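\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Global Deadbeat Parking for Dubins Vehicles Among Obstacles:\\ An Exact Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a vehicle moving at constant speed can be brought from every initial pose to a given position and heading in finite time (deadbeat parking), by steering alone and without collision. The steering law must be time-invariant, continuous, and smooth except at the target pose. No curvature bound is imposed in advance, and Lyapunov stability is not required. For a connected open workspace in $\mathbb R^n$, $n\ge2$, of finite topological type, we prove that such a law exists if and only if every wall of the workspace, including any wall at infinity, has zero Euler characteristic. In the plane this condition always holds, and the curvature need not exceed four times the inverse distance to the obstacles. In free three-dimensional space it fails. Measuring and actuating the full attitude removes the obstruction in every dimension, also for fleets that must arrive simultaneously. The planar and full-attitude results follow from a theorem on control-affine systems: if the orbits of the drift form a circle bundle over a manifold of finite type and the Jurdjevic--Quinn rank condition holds, then an arbitrarily small feedback parks every state.
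\end{abstract}

\section{Introduction}

The Dubins vehicle \cite{dubins} models missiles, fixed-wing aircraft, and other vehicles that can turn but cannot stop. Krsti\'c, Kim, and Todorovski \cite{kkt} showed that time-invariant steering feedback parks it exactly and in finite time. Their design uses the distance to the target in place of time. It is planar and half-global, since the target must initially be ahead of the vehicle. Two of its variants keep the vehicle off a curb or away from the front of the target. This leaves open whether one feedback can park every pose, among general obstacles, and in three dimensions.

When the speed is actuated, Brockett's obstruction \cite{brockett} is usually avoided with time-varying \cite{coron} or discontinuous \cite{sussmann,rt} feedback, or with polar coordinates \cite{aicardi}. Recent polar designs cover directional pursuit \cite{wang} and tractor-trailers \cite{trailer}, but they too actuate the speed. Among obstacles, smooth time-invariant designs leave out a set of initial states of measure zero. This holds for navigation functions \cite{kr} and for current unicycle controllers \cite{amiri}, and it is unavoidable for asymptotic stabilization on a noncontractible state space. Kvalheim and Koditschek \cite{kk} give further obstructions to stabilization and safety in terms of the Euler characteristic; see also \cite{desa}.

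A vehicle that cannot stop has no equilibrium to stabilize. A trajectory that narrowly misses the target may fly on and hit it later, so the usual reason for an exceptional set disappears. The difficulty is to control what happens after a near miss. We continue the distance-as-time design of \cite{kkt} past the target, and use the second half to return every trajectory that misses to exactly the path it would otherwise have followed. Exact parking is then reduced to making all trajectories visit one small open set.

With this reduction we obtain: (i) global parking by arbitrarily small feedback for a class of systems with conservative drift, (ii) a necessary and sufficient topological condition for global parking of the Dubins vehicle, without a preassigned curvature bound, in any Euclidean workspace of finite type, and (iii) simultaneous parking of fleets in such workspaces with an inverse-distance steering bound, provided that the dimension is even or the full attitude is controlled. The feedbacks are continuous everywhere and smooth except at the target.

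Several ingredients are borrowed. The damping is that of Jurdjevic and Quinn \cite{jq}. Steering the center of the turning circle is used in \cite{spl}, and placing the target on a limit cycle in \cite{qiao}. Disjoint transversals that meet all orbits appear in \cite{wilson66}. Our necessity proof is a wall-by-wall version of the Poincar\'e--Hopf argument in \cite{kk}.

\section{Distance as Time for Systems with Drift}

Consider the system
\begin{equation}\label{sys}
\dot x=f(x)+\sum_{i=1}^m u_ig_i(x)
\end{equation}
on a connected manifold $M$ of dimension at least two. Smooth means $C^\infty$, the fields $f,g_i$ are smooth, and the $g_i$ need not be independent. State constraints are included by taking $M$ to be the open set of admissible states. We write $XV$ for the derivative of a function $V$ along a field $X$. A solution \emph{meets} a set if it lies in that set at some time $t\ge0$ of its interval of existence.

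A feedback $u(x)$ \emph{parks} \eqref{sys} at $x^*$ if it is continuous on $M$, it is smooth on $M\setminus\{x^*\}$, and every solution reaches $x^*$ in a finite time that is bounded on compact sets of initial states. As in \cite{kkt}, the maneuver ends on arrival.

We use the rank condition
\begin{equation}\label{rank}
\begin{gathered}
f(x)\neq0,\\
\operatorname{span}\{f,\ \mathrm{ad}_f^jg_i:\ j\ge0,\ i\le m\}(x)=T_xM .
\end{gathered}
\end{equation}
Suppose that it holds at $x^*$. Choose coordinates $(s,z)$ centered at $x^*$ in which $f=\partial_s$, so that $\dot s=1+\beta(s,z)\cdot u$ and $\dot z=G(s,z)u$. The coordinate $s$ is the signed distance to the target along the drift. For small $w$, the substitution $u=w/(1-\beta\cdot w)$ gives
\begin{equation}\label{clock}
\frac{dz}{ds}=G(s,z)w .
\end{equation}
Condition \eqref{rank} says that the columns of the matrices $\partial_s^jG(0,0)$ span the $z$-space.

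Two lemmas are used throughout. The first comes from a feedback for \eqref{clock} that contracts a neighborhood of $z=0$ to a point as $s\uparrow0$, and undoes its action on all other solutions for $s>0$. Its key feature is that $U$ does not depend on $u_0$. The second is a standard consequence of converse Lyapunov theory.

\begin{lemma}\label{capture}
Let \eqref{rank} hold at $x^*$, let $W$ be a neighborhood of $x^*$, and let $\varepsilon>0$. There exist an open neighborhood $U$ of $x^*$ and a feedback $u^*$, supported in $W$ and with $|u^*|\le\varepsilon$, that have the following property. If $u_0$ is a smooth feedback that vanishes on $W$, and every solution under $u_0$ meets $U$, then $u_0+u^*$ parks \eqref{sys} at $x^*$.
\end{lemma}

\begin{lemma}\label{lyap}
If every solution of a smooth vector field $X$ on $M$ meets one fixed compact set, then there is a smooth proper function $V:M\to[0,\infty)$ with $XV<0$ outside a compact set.
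\end{lemma}

Both lemmas are proved in the Appendix.

\section{Deadbeat Parking Damping Design}

A manifold has \emph{finite type} if it is diffeomorphic to the interior of a compact manifold with possibly empty boundary.

\begin{theorem}\label{damping}
Let $c:M\to B$ be a smooth proper submersion onto a manifold of finite type. Assume that
\begin{enumerate}
\item[(i)] $c$ is constant along the orbits of $f$;
\item[(ii)] condition \eqref{rank} holds at every point;
\item[(iii)] every forward orbit of $f$ in the fiber $c^{-1}(c(x^*))$ has $x^*$ in its closure, as happens when this fiber is a periodic orbit.
\end{enumerate}
Then, for every continuous $\varepsilon:M\to(0,\infty)$, a feedback with $|u(x)|\le\varepsilon(x)$ parks \eqref{sys} at $x^*$.
\end{theorem}

\begin{proof}
Let $W$ be a small closed flow box around $x^*$, so that every orbit of $f$ leaves $W$. Take $U$ and $u^*$ from Lemma~\ref{capture}, with $|u^*|\le\min_W\varepsilon$.

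The set $O$ of points whose forward $f$-orbit meets $U$ is open. By (iii), it contains the fiber through $x^*$. Since $c$ is proper, $B'=B\setminus c(M\setminus O)$ is an open neighborhood of $c(x^*)$, and $c^{-1}(B')\subset O$.

Because $B$ has finite type, it carries a proper Morse function $h\ge0$ with finitely many critical points. Because $B$ is connected, a compactly supported diffeomorphism moves all of them into $B'$. We may therefore assume that they lie in $B'$.

Set $V=h\circ c$ and
\begin{equation}\label{jq}
u_{0,i}=-\sigma(x)\,g_iV .
\end{equation}
Here $\sigma\ge0$ is smooth, vanishes exactly on $W$, and is small enough that $|u_0|\le\varepsilon$. By (i), $fV=0$, and hence
\begin{equation}
\dot V=-\sigma\sum_i(g_iV)^2\le0 .
\end{equation}
As $V$ is proper, each solution under $u_0$ has a nonempty compact invariant $\omega$-limit set $\Lambda$. On $\Lambda$ the function $V$ is constant, so $u_0=0$ there and $\Lambda$ is invariant under $f$.

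Pick $x\in\Lambda\setminus W$. The functions $g_iV$ vanish along the $f$-orbit near $x$. Differentiating along this orbit and using $fV=0$ gives $(\mathrm{ad}_f^jg_i)V(x)=0$ for all $i,j$. By (ii), $dV(x)=0$. Thus $c(x)$ is a critical point of $h$, and $x\in O$. The orbit of $x$ lies in $\Lambda$ and meets the open set $U$, so the original solution meets $U$.

By Lemma~\ref{capture}, $u_0+u^*$ parks the system. The bound holds because at each point one of the two terms is zero.
\end{proof}

For example, the nondegenerate elliptic orbits of the Kepler problem are the fibers of the map given by the angular momentum and eccentricity vectors. Its image is an open disk bundle over $\mathbb R^3\setminus\{0\}$. With three thrust components, Theorem~\ref{damping} takes a satellite from every such orbit to a given position and velocity on another, using arbitrarily small thrust.

Assumption (iii) cannot be dropped. Consider the Dubins vehicle on a closed hyperbolic surface, with the geodesic flow as drift and $B$ a point. Assumptions (i) and (ii) hold, and the system is controllable with arbitrarily small inputs \cite{lobry}. However, the return map of a closed orbit that misses $x^*$ has a fixed point of nonzero index. A nearby closed orbit therefore survives under every sufficiently small feedback that is smooth off $x^*$.

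\section{Parking Among Obstacles}

A \emph{workspace} is a connected open set $F\subset\mathbb R^n$, $n\ge2$, of finite type. It is the union of a compact core $F_0$ and finitely many disjoint collars $\Sigma\times[0,\infty)$, attached along the components $\Sigma$ of $\partial F_0$. We call these components the \emph{walls} and denote the collar coordinate by $\rho$. If $F$ is the exterior of finitely many disjoint compact smooth obstacles, the walls are copies of the obstacle surfaces and of a sphere at infinity.

The Dubins vehicle in $F$ is
\begin{equation}\label{dubins}
\dot p=ve,\qquad \dot e=\omega,\qquad \omega\perp e,
\end{equation}
with $v=\mathrm{const}>0$ and pose $(p,e)\in M=F\times S^{n-1}$. Writing $\omega=u-(u\cdot e)e$ puts it in the form \eqref{sys}. Our main result is the following.

\begin{theorem}\label{main}
For a workspace $F$ and a target pose $(p^*,e^*)\in F\times S^{n-1}$, the following are equivalent.
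\begin{enumerate}
\item[(a)] Some steering law parks \eqref{dubins} at $(p^*,e^*)$.
\item[(b)] Some smooth steering law makes every solution meet one fixed compact subset of $F\times S^{n-1}$.
\item[(c)] Every wall $\Sigma$ of $F$ has Euler characteristic $\chi(\Sigma)=0$.
\end{enumerate}
Condition (c) always holds for even $n$. For $n=3$, it holds if and only if every wall is a torus.
\end{theorem}

The last two assertions hold because closed manifolds of odd dimension have $\chi=0$ and closed surfaces in $\mathbb R^3$ are orientable. To obtain (b) from (a), replace the law by a smooth one inside a small compact neighborhood of the target. The next three subsections prove (c)$\Rightarrow$(a) for even $n$, (c)$\Rightarrow$(a) for odd $n$, and (b)$\Rightarrow$(c).

\subsection{Parking by moving the turning circles}

We treat $N\ge1$ vehicles at once:
\begin{equation}\label{fleet}
\dot p_k=ve_k,\qquad \dot a_k=\omega_k\in T_{a_k}A,\qquad k\le N .
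\end{equation}
The attitude space $A$ is one of the following.
\begin{itemize}
\item $A=S^{n-1}$ with $n$ even. Here $e_k=a_k$. We set $Y_k=Je_k$ and $\nu_k=-Je_k$, where $J$ is the standard complex structure.
\item $A=SO(n)$ with $n\ge2$. Here $e_k$ is the first column of $a_k$ and $-\nu_k$ is the second. The field $Y_k$ turns $e_k$ toward $-\nu_k$ at unit rate and fixes the other columns. The invariant metric is scaled so that $|Y_k|=1$.
\end{itemize}
In both cases
\begin{equation}\label{turn}
Y_k\nu_k=e_k,\qquad Y_ke_k=-\nu_k,
\end{equation}
and $Y=\sum_kY_k$ generates a free circle action on $A^N$.

The joint position $p=(p_1,\dots,p_N)$ must remain in a workspace $F\subset\mathbb R^{nN}$. Distances are measured in the norm $\max_k|p_k|$. Let $d(p)$ be the distance to the complement of $F$, or any positive constant if that complement is empty.

\begin{theorem}\label{circles}
Let $A$ be as above and let $F\subset\mathbb R^{nN}$ be a workspace.
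\begin{enumerate}
\item[(i)] For every target in $F\times A^N$, some feedback parks \eqref{fleet} on $F\times A^N$ and satisfies
\begin{equation}\label{bound}
|\omega_k|\le\frac{4v}{d(p)},\qquad k\le N .
\end{equation}
\item[(ii)] Let $r>0$ and $\Omega>v/r$. Let $F_r$ be a workspace whose points are farther than $r$ from the complement of $F$, and let
\[
M_r=\{(q+r\nu(a),a):\ q\in F_r,\ a\in A^N\}.
\]
For every target in $M_r$, some feedback with $|\omega_k|\le\Omega$ parks \eqref{fleet} on $M_r$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), smooth the function $0.45\,d$ by local mollification and a partition of unity. This gives a smooth $r$ on $F$ with $0.4\,d\le r\le0.5\,d$ and local Lipschitz constant at most $1/2$. Extended by zero, $r$ is $1/2$-Lipschitz on $\mathbb R^{nN}$.

For each $a$, the map $q\mapsto q+r(q)\nu(a)$ is then a homeomorphism of $\mathbb R^{nN}$ that fixes the complement of $F$. On $F$ its Jacobian determinant is $1+dr(\nu)\ge1/2$. Hence
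\begin{equation}\label{center}
p=q+r(q)\nu(a)
\end{equation}
defines global coordinates $(q,a)\in F\times A^N$.

As the drift, take the closed loop
\begin{equation}
f=v\sum_ke_k\cdot\partial_{p_k}+\frac{v}{r(q)}\,Y .
\end{equation}
As the $g_i$, take finitely many fields on $A^N$ that span its tangent spaces. By \eqref{turn} and \eqref{center}, the orbits of $f$ keep $q$ constant, and each vehicle flies a circle with center $q_k$. These orbits are the fibers of the circle bundle
\[
c(p,a)=(q,[a])\in F\times(A^N/S^1),
\]
whose base has finite type.

It remains to check \eqref{rank}. The $C^\infty(M)$-module $\mathcal L$ generated by the fields $\mathrm{ad}_f^jg_i$ is closed under $\mathrm{ad}_f$ and contains all fields tangent to $A^N$. Modulo such fields,
\begin{align}
[f,g_i]&=-v\sum_k(g_ie_k)\cdot\partial_{p_k},\label{br1}\\
[f,\nu_k\cdot\partial_{p_k}]&=\frac{v}{r(q)}\,e_k\cdot\partial_{p_k}.\label{br2}
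\end{align}
By \eqref{br1}, $\mathcal L$ contains every field that displaces $p_k$ orthogonally to $e_k$, including $\nu_k\cdot\partial_{p_k}$. Equation \eqref{br2} supplies the remaining directions. Thus Theorem~\ref{damping} applies.

Since $d(p)\le d(q)+r(q)\le3.5\,r(q)$, the drift turns at a rate of at most $3.5\,v/d(p)$. A sufficiently small correction gives \eqref{bound}. For (ii), use the same argument with $r$ constant and $q\in F_r$.
\end{proof}

The case $N=1$, $A=S^{n-1}$ proves (c)$\Rightarrow$(a) for even $n$.

For a fleet, $F$ can be any connected component of an open semialgebraic set of collision-free configurations, since such components have finite type \cite{shiota}. All vehicles then reach their assigned poses at the same instant, from every initial state over that component.

\subsection{Parking in odd dimensions}

For odd $n$, every tangent field on $S^{n-1}$ has a zero, so the field $Y$ is not available. We instead make the heading approach a route field $\xi(p)$. The usual alignment law has a repelling equilibrium at $-\xi$, where the vehicle follows the route backward. Our law places the repelling equilibrium beside the attracting one, so that both follow the route forward.

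\begin{lemma}\label{route}
Let $n\ge3$ be odd and let (c) hold. Let $D_0\subset D_1\subset F$ be balls centered at $p^*$, with $D_0$ open and $D_1$ closed. There are smooth orthonormal fields $\xi,\eta$ on $F$ such that
\begin{itemize}
\item near $D_1$ both are constant and $\xi=e^*$;
\item outside a compact set, $\xi$ is a positive multiple of $-\partial_\rho$;
\item every forward orbit of $\xi$ meets $D_0$.
\end{itemize}
\end{lemma}

The proof is in the Appendix. We now prove (c)$\Rightarrow$(a) for odd $n$.

\begin{proof}
Take straight flight as the drift. Condition \eqref{rank} holds because the input fields span the heading directions, their brackets with $f$ give the displacements orthogonal to $e$, and $f$ gives the displacement along $e$. Fix a closed ball $D_1\subset F$ centered at $p^*$, and apply Lemma~\ref{capture} with $W=D_1\times S^{n-1}$. Choose $D_0$ with $\overline{D_0}\times\{e^*\}\subset U$, and take $\xi,\eta$ from Lemma~\ref{route}. We must find a smooth law that vanishes on $W$ and makes every solution meet $U$.

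\emph{A cone of good headings.} Let $h\ge0$ be smooth and proper on $F$, zero near $D_1$, and equal to $\rho$ outside a compact set. Fix $h_0$ such that $\xi h<0$ on $\{h\ge h_0\}$. For a sufficiently small continuous function $\alpha>0$, the set
\[
\mathcal C=\{(p,e):\ |e-\xi(p)|\le\alpha(p)\}
\]
has three properties:
\begin{enumerate}
\item $\dot h<0$ on $\mathcal C\cap\{h\ge h_0\}$;
\item $\mathcal C\cap\{p\in D_0\}\subset U$;
\item a solution that starts in $\{h\le h_0\}$ and stays in $\mathcal C$ meets $\{p\in D_0\}$.
\end{enumerate}
The third follows from Gronwall's inequality, because the orbits of $\xi$ from the compact set $\{h\le h_0\}$ meet the open set $D_0$. By the first, a solution that stays in $\mathcal C$ remains in a compact set and enters $\{h\le h_0\}$. Hence every solution that eventually stays in $\mathcal C$ meets $U$.

\emph{The steering law.} Let $\xi_\pm$ be the unit vectors along $\xi\pm\delta\eta$, where $\delta(p)>0$ is smooth and is constant near $D_1$. Define
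\begin{equation}\label{b}
b(p,e)=\frac{|e-\xi_+|^2}{|e-\xi_+|^2+|e-\xi_-|^2}.
\end{equation}
If $b\le1/4$, then $|e-\xi_+|\le|\xi_+-\xi_-|/(\sqrt3-1)$. The symmetric bound holds if $b\ge3/4$. For small $\delta$, therefore,
\begin{equation}\label{caps}
\{b\le\tfrac14\}\cup\{b\ge\tfrac34\}\subset\mathcal C .
\end{equation}

On the unit sphere, $b$ is a ratio of affine functions of $e$. Each level in $(0,1)$ is cut out by a hyperplane that strictly separates $\xi_+$ from $\xi_-$, and such a hyperplane is not tangent to the sphere. So the spherical gradient $\nabla_eb$ is nonzero on the band $\mathcal B=\{1/5\le b\le4/5\}$.

Let $O$ be an open neighborhood of $D_1$ on which $\xi_\pm$ and $h$ are constant, and set
\begin{equation}\label{law}
\omega=-K(p)\nabla_eb .
\end{equation}
Then $\dot b=v\,e\cdot\nabla_pb-K|\nabla_eb|^2$. Choose $K\ge0$ smooth, zero exactly on $D_1$, and so large off $O$ that $\dot b\le-1-v|\nabla h|$ on the part of $\mathcal B$ over $F\setminus O$. Over $O$ we have $\dot b=-K|\nabla_eb|^2$ and $\dot h=0$. Thus, on all of $\mathcal B$,
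\begin{equation}\label{decay}
\dot b\le-|\dot h|,\qquad\text{and}\qquad \dot b<0\ \text{ if }p\notin D_1 .
\end{equation}

\emph{Closed-loop behavior.} No solution stays in $\mathcal B$ for the rest of its interval of existence. Otherwise $h+b$ would be nonincreasing, and the solution would remain in a compact set. By \eqref{decay}, its $\omega$-limit set would lie over $D_1$. This is impossible, since solutions over $D_1$ are straight lines.

Also by \eqref{decay}, the sets $\{b\le3/4\}$ and $\{b\le1/4\}$ are forward invariant. Each solution therefore has $b>3/4$ throughout, or $b\le1/4$ from some time on. In both cases it eventually stays in $\mathcal C$, by \eqref{caps}, and so it meets $U$. Lemma~\ref{capture} completes the proof.
\end{proof}

\subsection{The obstruction at each wall}

We finish the proof of Theorem~\ref{main} with (b)$\Rightarrow$(c). Only odd $n$ needs an argument.

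\begin{proof}
Let $X=(ve,\omega)$ be the closed loop in (b), and take $V$ from Lemma~\ref{lyap}. Fix a wall $\Sigma$ and set $E_j=\Sigma\times[j,\infty)\times S^{n-1}$ for $j\ge0$. Let $V_0$ exceed the values of $V$ on $\partial E_0$ and on the compact set in Lemma~\ref{lyap}. Then $L=E_0\cap\{V=V_0\}$ is a closed manifold transverse to $X$, and
\[
E_j'=E_0\cap\{V\ge V_0+j\}\cong L\times[j,\infty).
\]

Since $V$ is proper and continuous, each $E_j$ contains some $E'_i$, and each $E'_j$ contains some $E_i$. Within each family the inclusions are homotopy equivalences. It follows that $L$ and $\Sigma\times S^{n-1}$ have the same homology, so $\chi(L)=2\chi(\Sigma)$.

Fix linearly independent vectors $y_1,y_2\in\mathbb R^n$ and consider the field
\[
Z(p,e)=\bigl(y_1-(y_1\cdot e)e,\ \ y_2-(y_2\cdot e)e\bigr).
\]
It never vanishes, and its first component is orthogonal to $e$. Hence it is nowhere a multiple of $X$. Projecting $Z$ onto $TL$ along $X$ gives a nowhere-zero tangent field on $L$. By the Poincar\'e--Hopf theorem, $\chi(L)=0$.
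\end{proof}

In the plane, the finite-type assumption is itself necessary. If a connected open set $F\subset\mathbb R^2$ admits a parking law, Lemma~\ref{lyap} shows that $F\times S^1$ deformation retracts onto a compact manifold with boundary. Then $H_1(F)$ is finitely generated, which for a planar domain is equivalent to finite type. Thus \emph{a planar domain admits global deadbeat parking if and only if it is finitely connected.}

\section{Interpretation and Extensions of the Designs}

For one planar vehicle, the function $h$ in Theorem~\ref{damping} acts as a navigation function for the center of the turning circle. Obstacles force it to have saddles, as in \cite{kr}. In our design, all saddles lie so close to the target's center that their circles pass through $U$. Their stable manifolds, which would normally form the exceptional set, are parked along with everything else. The price is that the parking time is discontinuous, and a solution that starts near the target may travel far before it arrives.

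In free three-dimensional space the wall at infinity is a sphere, so even (b) fails. No memoryless guidance law $\omega(p,e)$ that is smooth for $p\ne p^*$ hits $p^*$ from every pose, even if the terminal heading is left free. There are two remedies. Theorem~\ref{circles} with $A=SO(3)$ adds a roll angle, which may be a purely internal state of the controller. Alternatively, attaching a thin virtual handle to each spherical wall turns it into a torus. Among finitely many disjoint closed balls, any given compact set of poses can therefore be parked without a roll angle.

Theorem~\ref{main} also holds in a known smooth wind, that is, for $\dot p=ve+w(p)$ with $|w|<v$. The direction of $ve+w$ is a diffeomorphic function of $e$, so a change of heading variable and of time restores \eqref{dubins}.

Arrival near the target is robust. Fix a neighborhood of $x^*$ and a compact set of initial states. The solutions enter that neighborhood in bounded time, while remaining in a compact set on which the feedback is smooth. By Gronwall's inequality, they still enter it under sufficiently small disturbances and measurement errors.

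Finally, the damping design admits backstepping. For the planar and full-attitude vehicles, this allows angular accelerations to be the inputs, with the rate of the turning circle as the terminal angular velocity.

\begin{theorem}
Under the assumptions of Theorem~\ref{damping}, some feedback parks the system $\dot x=f+\sum_iw_ig_i$, $\dot w=u$ on $M\times\mathbb R^m$ at $(x^*,0)$.
\end{theorem}

\begin{proof}
Take $\hat f=(f+\sum_iw_ig_i,\,-w)$ as the drift. It is tangent to $\{w=0\}$, and $[\hat f,\partial_{w_i}]=\partial_{w_i}-g_i$. Hence \eqref{rank} holds at $(x^*,0)$. Let $W$ be the flow box in the proof of Theorem~\ref{damping}. Lemma~\ref{capture}, applied to $W\times\mathbb R^m$, gives an open set $\hat U\supset U\times\{0\}$, for some open neighborhood $U\subset W$ of $x^*$.

Construct $u_0$ for this $U$ by \eqref{jq}. Composing the function $V$ used there with a nondecreasing cutoff gives a smooth proper $\hat V\ge0$ that is zero near $W$ and nonincreasing under $u_0$. Set $z=w-u_0(x)$ and $\gamma^2=\sum_i(g_i\hat V)^2$, and choose $u$ so that $\dot z=-(1+\gamma^2)z$. This closed loop equals $\hat f$ on $W\times\mathbb R^m$, and
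\[
\frac{d}{dt}\bigl(\hat V+|z|\bigr)\le(|\gamma|-1-\gamma^2)|z|\le0 .
\]
Solutions are thus bounded, and $z\to0$. Each $\omega$-limit set contains a solution under $u_0$ with $z=0$, so it meets $\hat U$. Lemma~\ref{capture} applies.
\end{proof}

\section{Conclusion}

In a workspace of finite type, a time-invariant steering law that is continuous, and smooth off the target, can park the Dubins vehicle from every pose exactly when every wall has zero Euler characteristic. Exact arrival with a prescribed heading is therefore possible whenever a smooth law can bring all poses to one compact set. The target must lie in the open workspace, so parking on a curb as in \cite{kkt} is not covered. Under a fixed curvature bound, Theorem~\ref{circles}(ii) gives a sufficient condition. Describing all sets of poses that can be parked under such a bound remains open.

\appendix

\subsection*{Proof of Lemma~\ref{capture}}

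\emph{Step 1: contracting and restoring once.} Let $I_\pm=\pm[\frac12,1]$. Fix a smooth even function $\psi\ge0$, not identically zero, supported in the interior of $I_-\cup I_+$. Consider a smooth system
\[
\frac{d\zeta}{d\sigma}=\Gamma(\sigma,\zeta)\mu,\qquad|\sigma|\le1,
\]
and write $\Gamma_0=\Gamma(\sigma,0)$ and $Q_\pm=\int_{I_\pm}\psi\,\Gamma_0\Gamma_0^\top d\sigma$.

We claim that for $C_0\ge1$ and $\lambda\in(0,1)$ there are $R,\delta>0$ with the following property. Suppose that
\begin{equation}\label{hyp}
|\Gamma_0|\le C_0,\quad Q_\pm\ge C_0^{-1}I,\quad\sup_{|\zeta|\le R}|\partial_\zeta\Gamma|\le\delta .
\end{equation}
Then there is a smooth feedback $\mu(\sigma,\zeta)$, bounded by $R$ and supported in $\operatorname{supp}\psi\times\{|\zeta|\le R\}$, under which
\begin{equation}\label{stage}
\begin{aligned}
\zeta(1)&=\zeta(-1)&&\text{for every solution},\\
\zeta(-\tfrac12)&=\lambda\zeta(-1)&&\text{if }|\zeta(-1)|\le1 .
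\end{aligned}
\end{equation}

Choose a smooth function $\ell(y)\in[\lambda,1]$ that equals $\lambda$ for $|y|\le1$ and $1$ for $|y|\ge R_0$. By taking $R_0$ large and interpolating in $\ln|y|$, we can make $\sup|y||\nabla\ell|$ as small as we wish. From $\zeta(-1)=y$, apply on $I_\pm$ the open-loop controls
\begin{equation}\label{open}
\mu=\psi\,\Gamma_0^\top\alpha_\pm(y),
\end{equation}
with $\alpha_\pm$ chosen so that $\zeta(-\frac12)=\ell(y)y$ and $\zeta(1)=y$.

Suppose first that $\Gamma=\Gamma_0$. Then $\alpha_\pm=\pm(1-\ell)Q_\pm^{-1}y$, and
\[
\zeta(\sigma;y)=y-(1-\ell(y))H(\sigma)y,
\]
where
\[
H(\sigma)=
\begin{cases}
\bigl(\int_{-1}^\sigma\psi\,\Gamma_0\Gamma_0^\top\bigr)Q_-^{-1},&\sigma\le0,\\[2pt]
\bigl(\int_\sigma^1\psi\,\Gamma_0\Gamma_0^\top\bigr)Q_+^{-1},&\sigma\ge0 .
\end{cases}
\]
Conjugation by $Q_\pm^{1/2}$ turns $H$ into a symmetric matrix with spectrum in $[0,1]$. So $H$ and the inverse of $I-(1-\ell)H$ are bounded in terms of $C_0$ and $\lambda$. For $R_0$ large, depending only on these constants, the Jacobian
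\[
\partial_y\zeta=I-(1-\ell)H+Hy\,\nabla\ell^\top
\]
has a uniformly bounded inverse.

For general $\Gamma$, fix bounded balls of initial points and of parameters $\alpha_\pm$ that contain, with a margin, all values just used for $|y|\le R_0+1$. Let $R$ exceed by one a bound on the corresponding linear solutions and controls. On these balls, the nonlinear solutions differ from the linear ones by $O(\delta)$ in $C^1$, uniformly under \eqref{hyp}. For small $\delta$, the contraction principle and the implicit function theorem give unique smooth $\alpha_\pm(y)$ that are $C^1$-close to the linear ones. By uniqueness they vanish where $\ell=1$, and we extend them by zero.

For each $\sigma$, the map $y\mapsto\zeta(\sigma;y)$ is now a local diffeomorphism that equals the identity for $|y|\ge R_0$. It is proper, hence a covering, hence a diffeomorphism. Substituting its inverse in \eqref{open} gives the feedback and proves the claim.

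\emph{Step 2: rescaling.} Let $G_j=\partial_s^jG(0,0)/j!$. Choose $\kappa\ge1$ such that the columns of $G_0,\dots,G_\kappa$ span the $z$-space. For $0<\tau\le1$, define
\[
S_\tau=\Bigl(\sum_{j=0}^\kappa\tau^{2j}G_jG_j^\top\Bigr)^{1/2}.
\]
Then $|S_\tau|=O(1)$ and $|S_\tau^{-1}|=O(\tau^{-\kappa})$. The substitution
\[
s=\tau\sigma,\qquad z=\tau^{\kappa+1}S_\tau\zeta,\qquad w=\tau^\kappa\mu
\]
turns \eqref{clock} into the system of Step 1, with
\[
\Gamma(\sigma,\zeta)=S_\tau^{-1}G(\tau\sigma,\tau^{\kappa+1}S_\tau\zeta).
\]
On bounded sets, $\partial_\zeta\Gamma=O(\tau)$. By Taylor's formula,
\[
\Gamma_0=\sum_{j=0}^\kappa\sigma^jP_j+O(\tau),\qquad\sum_{j=0}^\kappa P_jP_j^\top=I,
\]
where $P_j=\tau^jS_\tau^{-1}G_j$.

For a unit vector $\theta$, the function $\theta^\top\Gamma_0$ is thus within $O(\tau)$ of a polynomial of degree at most $\kappa$ with coefficient norm one. All norms on such polynomials are equivalent. Hence the first two bounds in \eqref{hyp} hold with one constant $C_0$ for all small $\tau$. Take $\lambda=2^{-2\kappa-1}$ and the corresponding $R,\delta$. The third bound then also holds for all small $\tau$.

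Let $\mathcal E_\tau$ be the image of the closed unit ball under $\tau^{\kappa+1}S_\tau$. Since $S_{\tau/2}^2\ge4^{-\kappa}S_\tau^2$,
\begin{equation}\label{nest}
\lambda\mathcal E_\tau\subset\mathcal E_{\tau/2}.
\end{equation}

\emph{Step 3: nesting.} Fix a small $\tau$ and set $\tau_j=2^{-j}\tau$. Use the feedback of Step 1 at scale $\tau_j$ on $\tau_{j+1}\le|s|\le\tau_j$, and set $w=0$ elsewhere. The $j$th feedback is bounded by $R\tau_j^\kappa$ and vanishes unless $z\in R\mathcal E_{\tau_j}$. The supports are disjoint and accumulate only at $x^*$. So $u^*=w/(1-\beta\cdot w)$ is continuous, and it is smooth off $x^*$.

For small $\tau$ we have $|u^*|\le\varepsilon$, and $u^*$ is supported in the interior of a box
\[
\mathcal P=[-\tau,\tau]\times\{|z|\le\tau\}\subset W,
\]
on which $\dot s\ge1/2$.

Consider a solution that enters $\mathcal P$ at $s=-\tau$. If $z(-\tau)\in\mathcal E_\tau$, then \eqref{stage} and \eqref{nest} give $z(-\tau_j)=\lambda^jz(-\tau)$, and the solution reaches $x^*$. In general, $z(s)$ has a limit as $s\uparrow0$. If this limit is zero, the solution reaches $x^*$. Otherwise it misses all but finitely many supports, so $z(\tau_j)=z(-\tau_j)$ for large $j$. Downward induction with \eqref{stage} then gives $z(\tau)=z(-\tau)$, exactly as under the drift.

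Let $U=(-\tau,\tau)\times\operatorname{int}\mathcal E_\tau$, and let $u_0$ be as in the lemma. Start outside the interior of $\mathcal P$. Until it reaches $x^*$, the solution under $u_0+u^*$ follows the same path outside $\mathcal P$ as the solution under $u_0$, and each passage through $\mathcal P$ takes at most twice as long. It reaches $x^*$ no later than the passage in which the solution under $u_0$ meets $U$. A solution that starts inside $\mathcal P$ reaches $x^*$ or the compact exit face within time $4\tau$. Finally, since $U$ is open, the time needed to meet it under $u_0$ is bounded on compact sets. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lyap}}

Enlarge the compact set $K$ so that every solution meets its interior. A solution returns to $K$ arbitrarily close to the end of its interval of existence, so the flow $\Phi_t$ is forward complete. By compactness, there is $T$ such that every solution from $K$ is in $K$ at some time in $[1,T]$.

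The set $K'=\Phi_{[0,T]}(K)$ is therefore compact and forward invariant, and it absorbs each compact set in finite time. Hence $\bigcap_{t\ge0}\Phi_t(K')$ is a compact invariant set that attracts compact sets uniformly, and so it is globally asymptotically stable. By Wilson's theorem \cite{wilson69}, \cite[Lemma 4]{kk}, such a set has a smooth proper nonnegative Lyapunov function whose derivative is negative off the set. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{route}}

\emph{An inward field.} For odd $n$, the Gauss map of a closed connected hypersurface $\Sigma\subset\mathbb R^n$ has degree $\pm\chi(\Sigma)/2$, and a map $\Sigma\to S^{n-1}$ of degree zero is null-homotopic \cite{gp}. By (c), the direction of $-\partial_\rho$ is thus null-homotopic on each wall. So there is a nowhere-zero field $\xi$ that is constant on $F_0$ and equals $-\partial_\rho$ for $\rho\ge1$.

Since $F$ deformation retracts onto $F_0$, the bundle $\xi^\perp$ is trivial and has a nowhere-zero section $\eta$. Every orbit of $\xi$ enters the compact set $F_0\cup\{\rho\le1\}$ and remains there.

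\emph{One disk that meets every orbit.} By compactness, there are finitely many closed $(n-1)$-disks, transverse to $\xi$, whose interiors together meet every forward orbit. They then meet each orbit at arbitrarily late times, so short shifts along the flow preserve this property.

We make the disks disjoint one at a time. The orbit through a point of the next disk meets the earlier disks only at isolated times. Hence a small transverse disk around that point, taken in a slight extension of the next disk, misses the earlier disks when shifted by any time in some short open interval near zero. Cover the next disk by the interiors of finitely many such small disks, and shift them by distinct times.

Now join the disjoint disks in a chain by disjoint embedded arcs. The arcs meet the disks only at their endpoints, which are boundary points of the disks, and near those points they lie in slight extensions of the disks. Tangency to $\xi$ has codimension $n-1\ge2$, so generic arcs are nowhere tangent to $\xi$.

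Near each point of the resulting chain there is a function $\varphi$ that vanishes on the chain and has $\xi\varphi>0$. A partition of unity gives one such function near the whole chain. Its zero set is a hypersurface transverse to $\xi$. A regular neighborhood $\Delta$ of the chain in this hypersurface is a boundary connected sum of disks, hence a disk. Every forward orbit meets $\Delta$.

\emph{Moving the disk to the target.} Let $D_2\subset F$ be a closed ball concentric with $D_1$ and slightly larger. Parametrize a slight transverse extension of $\Delta$ by the equatorial disk of $D_2$ orthogonal to $e^*$, so that $\Delta$ corresponds to a subset of $D_0$. Extend this parametrization by the flow of $\xi$ for short times. This gives an embedding $\iota:D_2\to F$ that takes $e^*$ to a positive multiple of $\xi$ and satisfies $\iota(D_0)\supset\Delta$. After a reflection of the equatorial disk if necessary, $\iota$ preserves orientation.

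By the disk theorem \cite{palais}, two orientation-preserving embeddings of a closed $n$-ball in a connected oriented $n$-manifold differ by a compactly supported diffeomorphism. Thus $\iota$ extends to such a diffeomorphism of $F$. Pull $\xi,\eta$ back by it and orthonormalize them. Now $\xi=e^*$ on $D_2$, and every forward orbit of $\xi$ meets $D_0$.

Finally, on $D_2$, compose $\eta$ with a smooth map $D_2\to D_2$ that is the identity near $\partial D_2$ and is constant near $D_1$. This makes $\eta$ constant near $D_1$ and keeps the pair orthonormal. \hfill$\blacksquare$

\end{document}
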